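# How Many Heads Does a Transformer Need to Learn In-Context Recall? A Distribution-Free Threshold at the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

One softmax attention head can represent in-context recall. Existing guarantees that gradient descent finds such a head either fix a symmetric data distribution or restrict the weights to a hand-designed family. We study one-layer transformers whose value, query-key and feed-forward matrices are trained jointly on an arbitrary distribution of recall sentences of length $H$. We show that $\tilde\Theta(H)$ heads are necessary and sufficient for learning the noiseless task from a small initialization.

With weight decay and $\tilde O(H)$ heads, gradient descent converges to a nearly Bayes-optimal model on every distribution, and perturbed gradient descent finds one with polynomially many steps and samples. This guarantee extends to noisy labels. Conversely, we construct a distribution with one trigger and two output words on which the loss of an $m$-head model stays near chance level for time $\exp(\Omega(H/(m\ln H)))$. It stays there forever if the weight decay is at least the reciprocal of this time. The cause is that memorized facts capture every head before any head learns to read the context.

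## 1 Introduction

Language models routinely reuse a word that they have just read. Given "Mina handed the keys to Omar, and a week later she handed the deed to [?]", a model should locate the earlier "to" and return the word after it. This task, in-context recall, is a standard test case for theories of how attention is learned (Bietti et al., 2023; Chen et al., 2025).

Nguyen and Nguyen-Tang (2025) introduced a demanding version of the task. Apart from a few constraints on the trigger word, the sentence may be drawn from any distribution. The other words may therefore be correlated with the answer, as they are in real text. They prove convergence to the Bayes risk for one head after reducing the weight matrices to a few scalars that already encode the solution. Their experiments show that freely trained models can miss the Bayes risk, and they leave the theory of these models open.

This raises a basic question. *Can gradient descent learn in-context recall on every sentence distribution when the solution is not built into the weights?* We show that the answer depends on the number of heads, and that the threshold is the context length. Our contributions are as follows.

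- Section 3 recalls that one head represents the task and identifies the Hessian term through which recall is discovered.
- Section 4 proves that $\tilde O(H)$ heads suffice. Theorem 4.1 shows that approximate second-order stationary points of the regularized loss are nearly Bayes-optimal for every distribution. The number of heads depends only logarithmically on the vocabulary size. Theorem 4.2 gives convergence, running-time and finite-sample guarantees.
- Section 5 proves that $\tilde\Omega(H)$ heads are necessary. Theorem 5.2 follows gradient descent on all matrices for exponentially long or infinite time. It covers a whole ball of initializations, with or without weight decay, and allows small adversarial perturbations.

### 1.1 Related Work

Bietti et al. (2023) and Chen et al. (2025) analyze the first gradient steps on in-context recall. Nichani et al. (2024) and Chen et al. (2024) prove that stage-wise training produces induction heads on Markov data. Wang et al. (2024) train value and attention matrices jointly on a symmetric token-selection task. Vural et al. (2026) analyze three gradient steps of a recall task with non-orthogonal embeddings. Each of these works assumes a specific data model. The closest work to ours is Nguyen and Nguyen-Tang (2025), whose distribution-agnostic task we adopt.

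Many trained heads can be pruned (Michel et al., 2019), which suggests that heads help optimization as well as representation. Deora et al. (2024) prove convergence of multi-head attention under a tangent-kernel margin assumption. Their number of heads grows with the sixth power of the inverse margin and polynomially with the dimension and context length. Petit et al. (2026) show that the infinite-head gradient flow is globally optimal provided that it converges. Lower bounds on heads such as those of Rajaraman et al. (2026) concern representation. To our knowledge, ours are the first nearly matching bounds on the heads that gradient descent needs for distribution-free recall.

Competition between in-weights and in-context learning was documented by Chan et al. (2022). Musat et al. (2026) show in a symmetric model that the former can starve the latter of gradient. Yüksel et al. (2026) and Sagitova et al. (2026) describe an early phase in which all heads learn the same pattern before specializing. Our lower bound builds on this picture and shows that the phase can last forever.

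Our upper bound follows the principle that an unused unit certifies optimality of a local minimum (Haeffele and Vidal, 2017). Softmax heads are not homogeneous and need not vanish at a minimum. We handle this by making many small heads cancel, using the $\gamma_2$ factorization norm (see Linial et al., 2007).

## 2 Problem Setup

**Notations.** The vocabulary consists of $[N]$ and a noise token $\tau=N+1$. We write $e_j$ for the canonical basis of $\mathbb R^{N+1}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $O,\Omega,\Theta$ hide absolute constants. Their versions with a tilde also hide logarithms, and treat the accuracy and the numbers of triggers and outputs as fixed.

**Definition 2.1 (Recall distributions).** Fix disjoint nonempty sets $\mathcal Q,\mathcal O\subset[N]$ of triggers and outputs, and a noise level $\alpha\in[0,1)$. A recall distribution is any law of a trigger $q\in\mathcal Q$, an output $y\in\mathcal O$ and a sentence $z_{0:H}$ such that:

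- $z_H=q$ and $z_0\ne q$;
- the bigram $(q,y)$ occurs $C_{q,y}\ge1$ times;
- each $q$ before position $H$ is followed by $y$ or $\tau$, and $\tau$ occurs only if $\alpha>0$.

Given the sentence, the label is drawn from $p^*=(1-\alpha)e_y+\alpha e_\tau$.

**Comparisons to existing works.** This class contains the data model of Nguyen and Nguyen-Tang (2025), which also requires $q$ and $y$ to be uniform and constrains other triggers. Our upper bound holds for the larger class. Our hard distribution lies in theirs.

**One-layer multi-head transformers.** Let the embeddings $E(j),\tilde E(j)$, $j\in[N+1]$, form an orthonormal basis of $\mathbb R^d$. Put $x_h=E(z_h)+\tilde E(z_{h-1})$ for $h\in[H]$. The model with $m$ heads computes

$$
a_{k,h}=\frac{\exp(x_H^\top W_kx_h)}{\sum_{i=1}^H\exp(x_H^\top W_kx_i)},\qquad
\bar x_k=\sum_{h=1}^Ha_{k,h}x_h,\qquad
\xi=Fx_H+\sum_{k=1}^mV_k\bar x_k ,
$$

and predicts $p=\mathrm{softmax}(\xi)$. The parameter $\theta$ consists of all entries of $F,V_k\in\mathbb R^{(N+1)\times d}$ and $W_k\in\mathbb R^{d\times d}$. The fixed orthonormal unembedding is absorbed into $F$ and $V_k$. The feed-forward layer reads $x_H$, as in the theoretical model of Chen et al. (2025). Nguyen and Nguyen-Tang also feed it the attention output.

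Let $L(\theta)$ be the population cross-entropy. Its Bayes value is $L_{\rm Bayes}=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$.

**Training.** With weight decay $\lambda\ge0$, put $L_\lambda=L+\frac\lambda2\|\theta\|^2$. We index iterates by the time $t\in\{0,\eta,2\eta,\dots\}$ and run

$$
\theta(0)=\zeta(0),\qquad \theta(t+\eta)=\theta(t)-\eta\nabla L_\lambda(\theta(t))+\zeta(t+\eta). \tag{1}
$$

Plain gradient descent has $\zeta(t)=0$ for $t>0$.

## 3 Warmup: One Head Represents the Task

Let $\gamma=\ln\frac{\alpha}{1-\alpha}$ if $\alpha>0$, and $\gamma=0$ otherwise. Let $\mathbf 1_z=e_y+\mathbb 1\{\alpha>0\}e_\tau$ be the indicator of the support of $p^*$. Define

$$
V^*=\sum_{y\in\mathcal O}\big(e_y+\mathbb 1\{\alpha>0\}e_\tau\big)E(y)^\top,\qquad F^*=\gamma e_\tau\sum_{q\in\mathcal Q}E(q)^\top .
$$

The next lemma is a variant of a construction of Nguyen and Nguyen-Tang (2025).

**Lemma 3.1.** The logits $\xi^\Lambda=\Lambda\mathbf 1_z+\gamma e_\tau$ have loss at most $L_{\rm Bayes}+Ne^{-\Lambda}$. They are a limit of one-head models.

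*Proof.* Conditioned on the support of $p^*$, the softmax of $\xi^\Lambda$ equals $p^*$. This support has probability at least $1/(1+Ne^{-\Lambda})$, which gives the bound. Now take $V=\Lambda V^*$, $F=F^*$ and $W=\beta\sum_qE(q)(\tilde E(q)-E(\tau))^\top$. The bigrams $(q,y)$ have score $\beta$, and all other scores are at most zero. Let $\beta\to\infty$. ∎

Learning this solution requires a value matrix and a query-key matrix to move together, so we look at the Hessian. Let $g=p-p^*$, and let primes denote derivatives along a direction $\Delta$. The chain rule gives

$$
\nabla^2L[\Delta,\Delta]=\mathbb E\,\mathrm{Var}_{j\sim p}(\xi'_j)+\sum_{k=1}^m\mathbb E\big\langle g,\;2\Delta V_k\,\bar x_k'+V_k\bar x_k''\big\rangle. \tag{2}
$$

For one head, with $\psi_h=x_H^\top\Delta W x_h$ and $\bar\psi=\sum_ha_h\psi_h$,

$$
\bar x'=\sum_ha_h(\psi_h-\bar\psi)x_h,\qquad \bar x''=\sum_ha_h(\psi_h-\bar\psi)^2(x_h-\bar x). \tag{3}
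$$

Recall produces negative curvature through the term $\Delta V_k\bar x_k'$. Its size is proportional to the attention that head $k$ already pays to the answer. This is about $1/H$ for a nearly uniform head, and it can be far smaller for a head that attends elsewhere.

## 4 Learning with Linearly Many Heads

Fix $\varepsilon\in(0,1/2]$ and put $D=|\mathcal O|+(1+\gamma^2)|\mathcal Q|$. In the noiseless case let $\Gamma=1$. In the noisy case let $\Gamma=K/\varepsilon$, where $K\le H$ bounds the number of occurrences of $q$ in a sentence. For a sufficiently large absolute constant $C$, assume

$$
0<\lambda\le\frac{\varepsilon}{HD},\qquad m\ge \frac{C\,\Gamma^2\ln(N+1)}{\lambda}. \tag{4}
$$

### 4.1 Optimality of Second-Order Stationary Points

**Theorem 4.1.** Assume (4). For every recall distribution, every $\theta$ with

$$
\lambda\|\theta\|^2\le4\ln(N+1),\qquad\|\nabla L_\lambda(\theta)\|\le\lambda,\qquad\nabla^2L_\lambda(\theta)\succeq-\lambda I
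$$

satisfies

$$
L(\theta)\le L_{\rm Bayes}+30\,\varepsilon\ln(N/\varepsilon). \tag{5}
$$

The norm condition holds whenever $L_\lambda(\theta)\le 2L_\lambda(0)=2\ln(N+1)$.

*Proof (Sketch).* Weight decay forces half of the heads to have small norm. Each of them sees negative curvature of order $1/H$ times the recall error, in one fixed direction. Moving a single head does not exploit this, because the variance term in (2) can be of order one. We show that a suitable signed combination of the small heads reduces the variance to $O(1/m)$ and keeps the negative curvature. The full proof is in Appendix A.1. ∎

### 4.2 Training Dynamics and a Finite-Sample Analysis

**Theorem 4.2.** Assume (4). For every recall distribution, the following hold.

1. For step sizes $\eta\le1/\mathrm{poly}(m)$ and almost every initialization with $L_\lambda(\theta(0))\le2\ln(N+1)$, plain gradient descent converges to a point satisfying (5).
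2. Started at zero, the perturbed gradient descent of Jin et al. (2017) returns a point satisfying (5) within $\mathrm{poly}(m,\ln(1/\delta))$ steps, with probability at least $1-\delta$.
3. Part 2 remains true when the algorithm is run on the regularized empirical loss of $\mathrm{poly}(m,N,\ln(1/\delta))$ i.i.d. labeled sentences.

The proof is in Appendix A.2.

**Remark 4.3.** In the noiseless case, $O(H(|\mathcal Q|+|\mathcal O|)\ln N/\varepsilon)$ heads suffice with no assumption on the distribution. In the noisy case with fixed $\alpha$, the bound is $\tilde O(HK^2)$. This is linear in $H$ for bounded $K$, and always polynomial.

## 5 Failure with Fewer Heads

### 5.1 A Distribution with Many Weak Facts

**Definition 5.1.** Let $\alpha=0$, $\mathcal Q=\{q\}$ and $\mathcal O=\{y_+,y_-\}$. Take a neutral token $\square$ and $n$ further tokens called *subjects*. Half of the subjects have sign $+1$ and half have sign $-1$.

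Draw a uniform subject $u$, and let $\sigma$ be its sign. Independently, draw $\chi=+1$ with probability $2/3$ and $\chi=-1$ otherwise. The output is $y=y_{\sigma\chi}$, and the sentence is

$$
z_{0:H}=\square\;q\;y\;u\;\underbrace{(y_+\,u\;y_-\,u\;\square\,u)^R}_{\text{present only if }\chi=+1}\;u\cdots u\;\square\;q .
$$

The integers $n$ and $R$ depend only on $N$ and $H$, and are fixed in Appendix B.

Each subject carries a fact, its sign, which predicts the answer two times out of three. The word after $q$ always gives the answer. The Bayes risk is therefore $0$, while guessing between the two outputs has loss $\ln2\approx0.69$.

### 5.2 Training Dynamics

Write $t_\lambda=\min\{t,1/\lambda\}$, so that $t_0=t$.

**Theorem 5.2.** There is an absolute constant $c>0$ such that the following holds. Let $3\le H\le T$, $N\le H^2$ and

$$
1\le m\le \frac{c\,\min\{\sqrt N,\;H/\ln H\}}{\ln T}.
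$$

Run (1) on the distribution of Definition 5.1, with any $\lambda\in[0,1]$ and $\eta\in(0,1/H]$. Suppose that the initialization and perturbations satisfy

$$
\sum_{t'\le t}e^{-\lambda(t-t')/2}\|\zeta(t')\|\le\frac1{2H^2}\quad\text{for all }t. \tag{6}
$$

Then $L(\theta(t))\ge0.6$ whenever $t_\lambda\le T$. In particular, this holds for all $t\le T$, and it holds forever if $\lambda\ge1/T$.

*Proof (Sketch).* Put $\kappa=n^{-1/2}$. Starting from zero, all heads learn the facts and share a logit of constant size. Let $B$ measure the attention paid to positions other than the bigrams $(u,u)$. This attention dilutes the fact mainly in sentences where the fact is right. It therefore creates a lasting force of order $B/m$ that lowers the scores of those positions, including the answer. The scores fall only logarithmically, so the time integral of $B$ in this phase is $O(m\ln T)$.

Apart from a term caused by suppressing non-output tokens, the negative curvature in the full parameter space is $O(\kappa B)$. Deviations from the trajectory are thus amplified by at most $\exp(O(1+\kappa m\ln T))$. The full proof is in Appendix B. ∎

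Condition (6) covers plain gradient descent from any point of norm at most $1/(2H^2)$. It also covers perturbed gradient descent with inverse-polynomial accuracy, once its smoothness parameter is set to a large enough polynomial. Indeed, its perturbation radius is inversely proportional to that parameter, while the bound on its number of perturbations depends on it only polylogarithmically.

**Corollary 5.3.** Let $N=H^2$, $|\mathcal Q|=1$, $|\mathcal O|=2$ and $\alpha=0$.

- With $O(H\ln^2H)$ heads and suitable weight decay, perturbed gradient descent from zero reaches loss $0.01$ in $\mathrm{poly}(H)$ steps on every recall distribution, with high probability.
- With $o(H/\ln^2H)$ heads, there is a recall distribution on which every run covered by Theorem 5.2 needs superpolynomially many steps to get below loss $0.6$.

*Proof.* For the first claim, apply Theorem 4.2 with $\varepsilon$ a small constant multiple of $1/\ln H$ and $\lambda=\varepsilon/(3H)$. For the second, apply Theorem 5.2 with $T=\exp(cH/(m\ln H))$. ∎

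## 6 Conclusion

In-context recall needs one head to represent, but $\tilde\Theta(H)$ heads to learn on every sentence distribution with freely trained weights. This quantifies the benefit of the parameterization of Nguyen and Nguyen-Tang (2025): in the worst case it saves a factor of about $H$ in width.

The results concern one layer with fixed previous-token embeddings, merged query-key matrices and a common learning rate. The lower bound assumes a small initialization and small step sizes, and does not cover normalized or adaptive optimizers. The upper bound is an in-distribution guarantee. Generalization to unseen output words faces separate obstacles (Boix-Adserà et al., 2024; Lazić et al., 2026). Whether depth or other optimizers lower the threshold remains open.

## A Missing Proofs in Section 4

### A.1 Proof of Theorem 4.1

Let $\varrho=c_0/\Gamma$, where $c_0\le1/10$ is a small absolute constant. Let $\mathcal I$ be the set of heads with $\|V_k\|^2+\|W_k\|^2\le\varrho^2$. At most $4\ln(N+1)/(\lambda\varrho^2)$ heads lie outside $\mathcal I$. Taking $C=8/c_0^2$ in (4) gives $|\mathcal I|\ge m/2\ge1/\lambda$.

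Put $W^*=\sum_{q\in\mathcal Q}E(q)(\tilde E(q)-E(q))^\top$. Its scores are

$$
\psi_h=\mathbb 1\{z_{h-1}=q\}-\mathbb 1\{z_h=q\}.
$$

Below, $\bar x_k'$ and $\bar x_k''$ are derivatives along $W^*$. For a unit vector $(c_k)_{k\in\mathcal I}$, let $\Delta$ move each head $k\in\mathcal I$ by $c_k(V^*,W^*)$ and fix everything else. Then $\|\Delta\|^2\le2D$. Since $\nabla^2L\succeq-2\lambda I$, equation (2) gives

$$
-4\lambda D\le\mathbb E\,\mathrm{Var}_{j\sim p}(\xi'_j)+\sum_{k\in\mathcal I}c_k^2\,\mathbb E\langle g,2V^*\bar x_k'+V_k\bar x_k''\rangle. \tag{7}
$$

**Step 1: cancelling the variance.** Regard each quantity as a function of the head $k\in\mathcal I$ and the pair $\omega=(z,j)$. We use the norm $\gamma_2$ of Lemma C.1.

The score $S_h=\langle W_k,x_Hx_h^\top\rangle$ has $\gamma_2(S_h)\le2\varrho$. By the exponential series, $\gamma_2(e^{S_h}-1)\le e^{2\varrho}-1$. The same bound holds for $Z-1$, where $Z=\frac1H\sum_he^{S_h}$. Expanding $1/Z=\sum_{i\ge0}(1-Z)^i$ yields

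$$
\gamma_2(a_{k,h})\le\frac{e^{2\varrho}}{H(2-e^{2\varrho})}\le\frac2H .
$$

It follows that $\gamma_2(\psi_h-\bar\psi)\le3$. Also $\gamma_2((V^*x_h)_j)\le1$, and $\gamma_2((V_kx_h)_j)\le\sqrt2\varrho$ because $(V_kx_h)_j=\langle V_k,e_jx_h^\top\rangle$. By (3), the function $f(k,\omega)=(V^*\bar x_k+V_k\bar x_k')_j$ satisfies

$$
\gamma_2(f)\le2+6\sqrt2\varrho\le3 .
$$

We have $\xi_j'=\sum_kc_kf(k,\omega)$. Apply Lemma C.1 with $z$ drawn from the data and $j$ drawn from $p$. It provides a unit vector $(c_k)$ for which

$$
\mathbb E\,\mathrm{Var}_{j\sim p}(\xi'_j)\le9/|\mathcal I|\le9\lambda. \tag{8}
$$

**Step 2: negative curvature.** Let $\mathrm{err}=-\langle g,\mathbf 1_z\rangle$, which is the mass of $p$ outside the support of $p^*$. Let $K_z$ be the number of occurrences of $q$. Since $z_0\ne q=z_H$, we have $\sum_h\psi_h=-1$ and $\sum_h|\psi_h|\le2K_z$.

For $k\in\mathcal I$ all scores lie in $[-2\varrho,2\varrho]$, so $|a_{k,h}-1/H|\le5\varrho/H$. Hence

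$$
\bar\psi=-1/H+O(\varrho K_z/H),\qquad \|V_k\bar x_k''\|=O(\varrho K_z/H).
$$

Among the positions with $\psi_h\ne0$, only the bigrams $(q,y)$ have $V^*x_h\ne0$. There $\psi_hV^*x_h=\mathbf 1_z$, and their total attention is at least $C_{q,y}/(2H)$. Therefore

$$
\langle g,2V^*\bar x_k'+V_k\bar x_k''\rangle\le-\frac{C_{q,y}}H\,\mathrm{err}+\frac2H\langle g,V^*\bar x_k\rangle+O\Big(\frac{\varrho K_z\|g\|_1}H\Big).
$$

If $\alpha=0$, then $K_z=C_{q,y}+1\le2C_{q,y}$ and $\|g\|_1=2\,\mathrm{err}$. For small $c_0$, the last term is then at most $C_{q,y}\,\mathrm{err}/(2H)$. If $\alpha>0$, the last term is at most $\varepsilon/H$ by the choice of $\varrho$.

For the middle term, $\mathbb E\langle g,V^*\bar x_k\rangle=\langle\nabla_{V_k}L,V^*\rangle\le2\lambda D$. This uses $\|\nabla_{V_k}L\|\le\lambda+\lambda\varrho$ and $\|V^*\|\le\sqrt{2D}\le D$. In both cases,

$$
\mathbb E\langle g,2V^*\bar x_k'+V_k\bar x_k''\rangle\le-\frac{\mathbb E\,\mathrm{err}}{2H}+\frac\varepsilon H+4\lambda D .
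$$

Together with (4), (7), (8) and $D\ge2$, this gives $\mathbb E\,\mathrm{err}\le27\varepsilon$.

**Step 3: calibration.** The logits are linear in $U=(F,V_1,\dots,V_m)$. The point $U^*=(F^*,0,\dots,0)$ has logits $\gamma e_\tau$. By Lemma 3.1 and convexity of the cross-entropy in the logits,

$$
L(\theta)-L_{\rm Bayes}-Ne^{-\Lambda}\le\mathbb E\langle g,\xi-\xi^\Lambda\rangle=\Lambda\,\mathbb E\,\mathrm{err}+\langle\nabla_UL,U-U^*\rangle .
$$

The last term is at most

$$
\lambda\|U-U^*\|-\lambda\langle U,U-U^*\rangle\le\lambda\|U-U^*\|-\tfrac\lambda2\|U-U^*\|^2+\tfrac\lambda2\|U^*\|^2\le\tfrac\lambda2\big(1+\gamma^2|\mathcal Q|\big)\le\varepsilon .
$$

Taking $\Lambda=\ln(N/\varepsilon)\ge1$ proves (5). ∎

### A.2 Proof of Theorem 4.2

We use three published results. Let $f:\mathbb R^P\to[0,\infty)$ have $\ell$-Lipschitz gradient and Hessian, with $\ell\ge1$.

- (Absil et al., 2005.) If $\eta<1/\ell$ and gradient descent stays in a compact set near which $f$ is analytic, then it converges to a critical point.
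- (Lee et al., 2017.) If $\eta<1/\ell$, the initializations from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set.
- (Jin et al., 2017, Theorem 3.) Let $\epsilon'\le\ell$ and let $f_0$ be the initial value. With probability $1-\delta$, perturbed gradient descent returns a point with $\|\nabla f\|\le\epsilon'$ and $\nabla^2f\succeq-\sqrt{\ell\epsilon'}\,I$ within $O\big(\ell f_0\epsilon'^{-2}\ln^4(P\ell f_0/(\epsilon'^2\delta))\big)$ steps.

Let $\vartheta$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$
f(\theta)=\vartheta(\|\theta\|^2/m)\,L(\theta)+\tfrac\lambda2\|\theta\|^2 .
$$

On $\{\|\theta\|^2\le2m\}$, the logits and their first three derivatives along unit directions have norm $O(m)$. The first three derivatives of the cross-entropy in the logits are $O(1)$. So we may take $\ell=\mathrm{poly}(m)$.

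On the sublevel set $\{f\le2\ln(N+1)\}$ we have $\lambda\|\theta\|^2\le4\ln(N+1)$, and hence $\|\theta\|^2\le m/2$. Thus $f$ equals the analytic function $L_\lambda$ near this compact set.

*Part 1.* For $\eta<1/\ell$, gradient descent decreases $f$ and stays in the sublevel set. By the first two results, for almost every initialization it converges to a critical point with positive semidefinite Hessian. Theorem 4.1 applies.

*Part 2.* Use the third result with $\epsilon'=\lambda^2/(4\ell)$ and $f_0=\ln(N+1)$. The algorithm perturbs only where the gradient has norm at most $\epsilon'$, and by at most $\epsilon'/\ell$. This raises $f$ by less than $1$. It perturbs again only after $f$ has dropped below its value before the previous perturbation. So all iterates lie in the sublevel set.

The output satisfies the hypotheses of Theorem 4.1, with $\lambda/2$ in place of $\lambda$ in the two derivative bounds. The running time is as claimed because $1/\lambda$ and $\ln N$ are at most $m$.

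*Part 3.* The same argument applies to the empirical loss. On $\{\|\theta\|^2\le m\}$, the gradient and Hessian of the loss of one sample are bounded and Lipschitz, with constants $\mathrm{poly}(m)$. Apply Hoeffding's inequality on a $1/\mathrm{poly}(m)$-net of this ball and of the unit sphere of directions. With $\mathrm{poly}(m)(P+\ln(1/\delta))$ samples, the empirical gradient and Hessian are uniformly within $\lambda/2$ of the population ones, in Euclidean and operator norm, with probability $1-\delta$. Here $P=O(mN^2)$. Theorem 4.1 then applies to the population loss at the output, and we replace $\delta$ by $\delta/2$. ∎

## B Missing Proofs in Section 5

In this appendix $\varepsilon$ is a sufficiently small absolute constant. Implied constants do not depend on it. Set $R=\lfloor\varepsilon^2H/\ln H\rfloor$, let $n$ be the largest even integer at most $\min\{N-4,R^2\}$, and put $\kappa=n^{-1/2}$. With $c=\varepsilon^3/2$, the hypothesis of Theorem 5.2 forces $N$ and $H$ to be large and gives

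$$
\frac RH\le\frac{\varepsilon^2}{\ln H},\qquad \frac1H\le\frac1R\le\kappa,\qquad \kappa m\ln T\le\varepsilon. \tag{9}
$$

We consider only times with $t_\lambda\le T$.

There are three kinds of positions.

- *Plain* positions carry the bigram $(u,u)$. There are at least $H/2$ of them.
- The five *special* positions carry $(\square,q)$ twice, $(q,y)$, $(y,u)$ and $(u,\square)$.
- The remaining $6R$ *filler* positions exist only if $\chi=+1$.

Let $\mathcal J$ be the set of six coordinates $E(x),\tilde E(x)$ with $x\in\{y_+,y_-,\square\}$. Every non-plain position contains exactly one coordinate of $\mathcal J$. Each $j\in\mathcal J$ lies in at most two special positions and, if $\chi=+1$, in exactly $R$ filler positions. The other coordinate of a filler position is a subject coordinate.

For a sequence $\phi$, define the discounted sum

$$
\mathcal S[\phi](t)=\eta\sum_{t'<t}(1-\eta\lambda)^{(t-t')/\eta-1}\phi(t').
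$$

It solves $x(t+\eta)=(1-\eta\lambda)x(t)+\eta\phi(t)$ with $x(0)=0$. We call $\phi$ the *force* on $x$.

### B.1 The Trajectory from Zero

Let $\theta^\circ(t)$ solve (1) with $\zeta\equiv0$. Put

$$
e=e_{y_+}-e_{y_-},\qquad o=\tfrac12(e_{y_+}+e_{y_-})-\tfrac1{N-1}\sum_{i\notin\mathcal O}e_i .
$$

The query $x_H=E(q)+\tilde E(\square)$ is the same in every sentence. We claim that along $\theta^\circ$ all heads are equal and

$$
V_k=ev^\top+ob^\top,\qquad Fx_H=fo,\qquad W_k^\top x_H=w
$$

for vectors $v,b,w$ and a scalar $f$.

Under this form, $\xi=Xe+Yo$ with $X=m\langle v,\bar x\rangle$ and $Y=f+m\langle b,\bar x\rangle$. Let $\rho$ be the mass of $p$ outside $\mathcal O$, and let $\bar\rho=\mathbb E\rho$. Then

$$
g=-\tfrac12\sigma r\,e-\rho\,o,\qquad r=\chi-(1-\rho)\tanh(\sigma X).
$$

So a gradient step preserves the form, which proves the claim by induction. Define the utility of position $h$ by

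$$
U_h=-\langle g,V_kx_h\rangle=\sigma r\langle v,x_h\rangle+\|o\|^2\rho\langle b,x_h\rangle,
$$

and let $\bar U=\sum_ha_hU_h$. The updates give

$$
v=\tfrac12\mathcal S[\mathbb E\,\sigma r\bar x],\qquad b=\mathcal S[\mathbb E\,\rho\bar x],\qquad f=2\mathcal S[\bar\rho],\qquad w=2\mathcal S\Big[\mathbb E\sum_ha_h(U_h-\bar U)x_h\Big]. \tag{10}
$$

**Symmetry.** The model depends on a sentence only through $x_H$ and the multiset of bigrams. The joint law of this multiset and the label is invariant under permuting subjects of equal sign. It is also invariant under exchanging the two subject classes together with $y_+$ and $y_-$. By induction, $v$ is odd under this exchange, while $b$ and $w$ are even.

Consequently $r$, $\rho$ and the weights $a_h$ depend on the sentence only through $\chi$. In particular $\rho\le3\bar\rho$. The vector $v$ vanishes on the coordinates of $q$ and $\square$. Its entries at $E(u)$ and $\tilde E(u)$ are $\sigma\nu$ and $\sigma\tilde\nu$, where

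$$
\nu=\tfrac{\kappa^2}2\mathcal S[\mathbb E\,rA],\qquad\tilde\nu=\tfrac{\kappa^2}2\mathcal S[\mathbb E\,r\tilde A]. \tag{11}
$$

Here $A$ and $\tilde A$ are the total attention on positions with $z_h=u$ and with $z_{h-1}=u$, respectively.

**Non-output tokens.** By (10), $b\ge0$ entrywise. Hence $Y\ge f\ge0$ and $\rho\le Ne^{-f/2}$. Lemma C.2 and $N\le H^2$ give

$$
\mathcal S[\bar\rho](t)=O(\ln(H+t_\lambda)). \tag{12}
$$

Let $A_j$ be the total attention on the filler positions containing $j\in\mathcal J$. Define

$$
s=m\kappa^2\,\mathcal S\big[\tfrac13-\mathbb E\tanh(\sigma X)\big],\qquad
\phi_j=\frac sm\,\mathbb E\big[rA_j(A+\tilde A-1)\big],\qquad P_j=\mathcal S[\phi_j],
$$

$$
\beta_j=\frac RHe^{w_j},\qquad B=\sum_{j\in\mathcal J}\beta_j,\qquad\mu=B(\kappa+\bar\rho).
$$

**Lemma B.1.** At every time with $t_\lambda\le T$, we have $\mathcal S[\mu]=O(\varepsilon)$ and:

(i) $0.07\min\{1,m\kappa^2t_\lambda\}\le s\le0.4$;

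(ii) $\nu$ and $\tilde\nu$ are within $\kappa$ of $s/(2m)$, and all entries of $v$ and $b$ lie in $[-1,1]$;

(iii) $P_j\ge0$ and $|w_j+P_j|\le1$ for $j\in\mathcal J$, and all other entries of $w$ lie in $[-1,1]$.

*Proof.* All claims hold at $t=0$. Assume that (i)–(iii) hold at all times before $t$.

**Step 1: estimates at earlier times.** By (iii), all scores are at most $2$, and plain scores are at least $-2$. The softmax denominator is therefore $\Theta(H)$. A position containing $j\in\mathcal J$ has attention $\Theta(\beta_j/R)$, and

$$
\beta_j=\Theta\big(\tfrac RHe^{-P_j}\big),\qquad B=O(\varepsilon^2/\ln H). \tag{13}
$$

So the non-plain positions have total attention $O(B)$, and the special positions have total attention $O(\kappa B)$. In particular, $A$ and $\tilde A$ equal $1-O(B)$.

In $\langle v,\bar x\rangle$, the filler contributions of $y_+$ and $y_-$ cancel. By (ii) and (9),

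$$
\sigma\langle v,\bar x\rangle=\frac s{2m}(A+\tilde A)+O(\kappa),\qquad \sigma X=s+O(\varepsilon). \tag{14}
$$

We always have $|r|\le2$, and (14) gives $r\ge1/2$ when $\chi=+1$. All utilities are $O(1)$. Moreover,

$$
U_h-\bar U=\begin{cases}-\dfrac{rs}{2m}(A+\tilde A-1)+\sigma rv_j+O(\kappa+\bar\rho)&\text{if }h\text{ is a filler position containing }j,\\[6pt] O(Bs/m+\kappa+\bar\rho)&\text{if }h\text{ is plain.}\end{cases} \tag{15}
$$

Insert (15) into (10). The term $\sigma rv_j$ averages to zero because $\sigma$ is independent of $\chi$. The special positions containing $j$ contribute $O(\beta_j/R)$. Hence

$$
\text{the force on }w_j\text{ is }-\phi_j+O(\mu),\qquad\text{with }\phi_j=\Theta(\beta_js/m). \tag{16}
$$

By (13), $0\le\phi_j\le e^{-P_j}$. Apply Lemma C.2 to each $P_j$ and sum over $j$. At every time $t'\le t$, this gives

$$
\mathcal S[Bs/m](t')=O(\ln(H+t'_\lambda)). \tag{17}
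$$

**Step 2: the bound on $\mathcal S[\mu](t)$.** Put $T_1=\ln H/(\varepsilon\kappa)$. We split the earlier times $t'$ into three phases according to $t'_\lambda$, which is nondecreasing.

The times with $t'_\lambda\le H^5$ contribute $O(\ln H)$ to both $\mathcal S[\bar\rho](t)$ and $\mathcal S[Bs/m](t)$. To see this, apply (12) and (17) one step after the last such time, and note that further discounting only decreases the sums. By (13), these times contribute $O(\varepsilon^2)$ to $\mathcal S[\bar\rho B](t)$.

*Phase 1: $t'_\lambda\le T_1$.* These times have total weight at most $T_1+\eta$ in $\mathcal S$. By (13), they contribute $O(\kappa T_1\varepsilon^2/\ln H)=O(\varepsilon)$ to $\mathcal S[\kappa B]$.

*Phase 2: $T_1<t'_\lambda\le H^5$.* By (i) and (9),

$$
s/m\ge0.07\min\{1/m,\kappa^2T_1\}=\Omega(\kappa\ln H/\varepsilon).
$$

So $\kappa B=O(\varepsilon/\ln H)\cdot Bs/m$, and the contribution to $\mathcal S[\kappa B]$ is $O(\varepsilon)$.

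*Phase 3: $t'_\lambda>H^5$.* Here $s\ge0.07$. By (17), the contribution to $\mathcal S[\kappa B]$ is $O(\kappa m\ln T)=O(\varepsilon)$.

It remains to bound $\mathcal S[\bar\rho B]$ in Phase 3, which occurs only if $\lambda<H^{-5}$. Consider any earlier time after $H^2$ at which $P_j\le\ln H$. Then $s\ge0.07$, and since $R\ge m$, we get $\phi_j=\Omega(H^{-2})$. So $\phi_j-\lambda P_j\ge H^{-3}$. Hence $P_j$ reaches $\ln H$ before time $H^5$ and afterwards stays above $(1-\eta\lambda)\ln H\ge\ln H-1$. In Phase 3 we therefore have $B=O(1/H)=O(\kappa)$. By (12), the contribution is $O(\kappa\ln T)=O(\varepsilon)$.

Altogether, $\mathcal S[\mu](t)=O(\varepsilon)$.

**Step 3: claims (i)–(iii) at time $t$.** Put $\omega=m\kappa^2\le\varepsilon^2$. By (14), the force on $s$ is $\omega(\frac13-\tanh s+O(\varepsilon))$. It is negative when $s\ge0.39$, and one step adds at most $0.01$, so $s(t)\le0.4$. The force is also at least $\omega(0.3-s)$. Hence

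$$
s(t)\ge\frac{0.3\,\omega}{\lambda+\omega}\big(1-e^{-(\lambda+\omega)t}\big)\ge0.07\min\{1,\omega t_\lambda\},
$$

which proves (i).

Both $\mathbb E\,rA$ and $\mathbb E\,r\tilde A$ equal $\frac13-\mathbb E\tanh(\sigma X)+O(B+\bar\rho)$. By (11), (12) and Step 2, both $\nu$ and $\tilde\nu$ equal

$$
\frac s{2m}+O(\kappa^2\mathcal S[B+\bar\rho])=\frac s{2m}+O(\varepsilon\kappa).
$$

At a coordinate of $y_\pm$, the filler part of the force on $v$ averages to zero over $\sigma$, and the special part is $O(\kappa B)$. The force on $b$ is $O(\kappa^2\bar\rho)$ at a subject coordinate and $O(\bar\rho B)$ elsewhere. All these entries are therefore $O(\varepsilon)$, which proves (ii).

By (16), $P_j\ge0$ and $w_j+P_j=O(\varepsilon)$. The force on $w$ at a coordinate of $q$ is $O(\kappa B)$. Now consider a subject coordinate. Since $\sum_ha_h(U_h-\bar U)=0$, the sum over positions containing this coordinate is minus the sum over the remaining positions, which are non-plain. The subject occurs with probability $\kappa^2$, so the force is $O(\kappa^2B)$. These entries are $O(\varepsilon)$, and coordinates of unused tokens stay at zero. This proves (iii). ∎

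### B.2 Curvature near the Trajectory

The next lemma covers all directions, including those that break the symmetries.

**Lemma B.2.** If $t_\lambda\le T$ and $\|\theta-\theta^\circ(t)\|\le H^{-2}$, then

$$
-O(\mu(t))\,I\preceq\nabla^2L(\theta)\preceq O(m)\,I .
$$

*Proof.* Fix a head and a direction with $\|\Delta V\|^2+\|\Delta W\|^2=1$. Put $G=\langle g,2\Delta V\bar x'+V\bar x''\rangle$ and $\Delta w=\Delta W^\top x_H$, so that $\psi_h=\langle\Delta w,x_h\rangle$.

By Lemma B.1, the quantities $g$, $Vx_h$, $\Delta Vx_h$ and $\psi_h$ all have norm $O(1)$. Hence $|G|=O(1)$. For a unit direction in the full parameter space, $\|\xi'\|=O(\sqrt m)$. The upper bound now follows from (2). The variance term in (2) is nonnegative, so for the lower bound it suffices to show that $\mathbb EG\ge-O(\mu)$.

Rewrite (3) as

$$
\bar x'=\sum_{h,i}a_ha_i\,\psi_h(x_h-x_i),\qquad
\bar x''=\sum_{h,i,i',l}a_ha_ia_{i'}a_l\,(\psi_h-\psi_i)(\psi_h-\psi_{i'})(x_h-x_l).
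$$

Terms whose indices are all plain vanish. The other terms have total weight $O(B)$, and those with a special index have total weight $O(\kappa B)$. This allows two reductions.

First, replace $\theta$ by $\theta^\circ(t)$. The attention weights change by factors $1+O(H^{-2})$, and each $Vx_h$ changes by $O(H^{-2})$. The logits, and hence $g$, change by $O(mH^{-2})=O(1/H)$. So $G$ changes by $O(B/H)=O(\kappa B)$.

Second, set all subject columns of $\Delta V$ and all subject entries of $\Delta w$ to zero. Let $\delta_u$ be the norm of the part belonging to $u$. In a sentence with subject $u$, this changes $G$ by $O(B\delta_u)$. Since $\sum_u\delta_u^2=O(1)$, Cauchy–Schwarz gives $\mathbb E\delta_u=O(\kappa)$. So $\mathbb EG$ changes by $O(\kappa B)$.

After these reductions, $\psi_h$ and $\Delta Vx_h$ vanish at plain positions. At filler positions they do not depend on $u$.

*The cross term.* Up to an error $O(\kappa B)$, the vector $\Delta V\bar x'$ depends only on $\chi$, and its norm is $O(B)$. Since $\mathbb E[g\mid\chi]=-\rho o$, we obtain $\mathbb E\langle g,\Delta V\bar x'\rangle=O(\mu)$.

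*The second term.* By (3),

$$
\langle g,V\bar x''\rangle=-\sum_ha_h(\psi_h-\bar\psi)^2(U_h-\bar U).
$$

If $\chi=-1$, there are no filler positions and this is $O(\kappa B)$. Suppose $\chi=+1$, and put $Z=\sum_{h\text{ filler}}a_h(\psi_h-\bar\psi)^2=O(B)$. The special positions contribute $O(\kappa B)$. By (15), the filler positions contribute

$$
\frac{rs}{2m}(A+\tilde A-1)Z-\sigma r\sum_{h\text{ filler}}a_h(\psi_h-\bar\psi)^2v_{j(h)}+O(\mu),
$$

where $j(h)$ is the coordinate of $\mathcal J$ in $x_h$. The first term is at least $sZ/(8m)$. The second has mean $O(\kappa B)$ over $\sigma$, because changing $\sigma$ changes $\bar\psi$ by $O(\kappa B)$.

For the plain positions, the identity $\sum_ha_h(\psi_h-\bar\psi)=0$ gives

$$
(1-O(B))\,\bar\psi=\sum_{h\text{ non-plain}}a_h(\psi_h-\bar\psi).
$$

By Cauchy–Schwarz, $\bar\psi^2=O(B(Z+\kappa B))$. By (15), the plain positions therefore contribute $O(B^2sZ/m)+O(\mu)$. Since $B=O(\varepsilon^2)$, the first part is absorbed by $sZ/(8m)$. Hence $\mathbb EG\ge-O(\mu)$. ∎

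### B.3 Proof of Theorem 5.2

Let $\mathcal E(t)=\|\theta(t)-\theta^\circ(t)\|$, and suppose that $\mathcal E(t)\le H^{-2}$. Lemma B.2 applies on the segment between the two points. Since $\eta\le1/H$ and $m\le\varepsilon H$, the eigenvalues of $I-\eta\nabla^2L_\lambda$ on this segment lie in $[0,\,1-\eta\lambda+C_1\eta\mu(t)]$ for an absolute constant $C_1$. Thus

$$
\mathcal E(t+\eta)\le e^{-\eta\lambda+C_1\eta\mu(t)}\,\mathcal E(t)+\|\zeta(t+\eta)\|. \tag{18}
$$

Consider a window of at most $1/(\eta\lambda)$ consecutive steps, of any length if $\lambda=0$. Within it, all discount factors are at least $1/4$. By Lemma B.1, the sum of $\eta\mu$ over the window is $O(\varepsilon)$. Covering $[t',t)$ by such windows gives

$$
C_1\eta\sum_{t'\le t''<t}\mu(t'')\le O(\varepsilon)\big(1+\lambda(t-t')\big)\le\ln2+\tfrac\lambda2(t-t').
$$

By induction on $t$, (18) and (6) now yield

$$
\mathcal E(t)\le2\sum_{t'\le t}e^{-\lambda(t-t')/2}\|\zeta(t')\|\le H^{-2}
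$$

whenever $t_\lambda\le T$.

The logits of $\theta(t)$ are therefore within $O(1/H)$ of those of $\theta^\circ(t)$. By (14), the logit of $y$ minus the logit of the other output word is $2\chi s+O(\varepsilon)$. Removing the remaining tokens from the softmax only lowers the loss, so

$$
L(\theta(t))\ge\tfrac23\ln(1+e^{-2s})+\tfrac13\ln(1+e^{2s})-O(\varepsilon)\ge\ln3-\tfrac23\ln2-O(\varepsilon).
$$

Since $\ln3-\frac23\ln2>0.63$, this is at least $0.6$ for small $\varepsilon$. ∎

## C Technical Lemmas

For a real function $f$ on a product $\mathcal I\times\Omega$ of finite sets, define

$$
\gamma_2(f)=\inf\Big\{\max_k\|\Phi_k\|\cdot\max_\omega\|\Psi_\omega\|\;:\;f(k,\omega)=\langle\Phi_k,\Psi_\omega\rangle\Big\},
$$

where the vectors lie in any Euclidean space. The following facts are standard, and we include a proof for completeness.

**Lemma C.1.** The function $\gamma_2$ is a norm, and $\gamma_2(ff')\le\gamma_2(f)\gamma_2(f')$ for pointwise products. For functions of $\omega$ alone it equals the supremum norm. Moreover, for every probability measure $\pi$ on $\Omega$ there is a unit vector $(c_k)$ with

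$$
\mathbb E_{\omega\sim\pi}\Big(\sum_kc_kf(k,\omega)\Big)^2\le\frac{\gamma_2(f)^2}{|\mathcal I|}.
$$

*Proof.* Homogeneity is clear, and Cauchy–Schwarz gives $\gamma_2(f)\ge\max|f|$. Taking $\Phi_k=1$ gives equality for functions of $\omega$ alone. For sums, rescale each factorization so that its two maxima are equal, and take the direct sum. For products, take the tensor product.

Given a factorization, the matrix $M=(f(k,\omega)\sqrt{\pi(\omega)})$ is a product of two matrices whose Frobenius norms are at most $\sqrt{|\mathcal I|}\max_k\|\Phi_k\|$ and $\max_\omega\|\Psi_\omega\|$. Its nuclear norm is therefore at most $\sqrt{|\mathcal I|}\,\gamma_2(f)$. This norm is the sum of the square roots of the $|\mathcal I|$ eigenvalues of $MM^\top$. So the smallest eigenvalue is at most $\gamma_2(f)^2/|\mathcal I|$. Take $(c_k)$ to be a corresponding unit eigenvector. ∎

**Lemma C.2.** Let $\eta\lambda\le1$ and $x=\mathcal S[\phi]$. Suppose that $0\le\phi\le\min\{1/\eta,Me^{-x}\}$ at all times before $t$. Then $x(t)\le2+\ln(1+Mt_\lambda)$.

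*Proof.* One step increases $e^x$ by at most $e^x(e^{\eta\phi}-1)\le2\eta M$. Hence $x(t)\le\ln(1+2Mt)$.

Now let $\lambda>0$. If $x\ge1+\ln(1+M/\lambda)$, then $\phi\le\lambda\le\lambda x$, so $x$ does not increase. One step adds at most $1$, and so $x(t)\le2+\ln(1+M/\lambda)$. The two bounds together give the claim. ∎
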